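\documentclass[10pt,a4paper]{iopart}
\usepackage{iopams}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Metastability of communities:\\ infinitely many states in a meta-network of two nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the effective field theory of Ostilli and Mendes, each of the $n$ communities of a small-world network acts as one spin. We ask how many metastable states their equations can have when the communities are ferromagnetic and interact only through short-cuts. We prove that no bound in terms of $n$ exists: two communities, one of them a union of cliques of unbounded sizes, have infinitely many states in zero field for suitably tuned positive short-cuts. We also find how deep so many states can be. For two communities in zero field with bounded positive effective couplings, the largest possible number of states separated by free-energy barriers $\eps$ per spin is of order $\log^2(1/\eps)$. For fixed $n\geq2$, bounded couplings and fields, and small $\eps$, it lies between constant multiples of $\log^{2\lfloor n/2\rfloor}(1/\eps)$ and $\log^{2n}(1/\eps)$. In the random model with large finite connectivity $c$, the construction gives at least order $\log^2c$ states. Finally, at infinite connectivity and in suitable fields, two ferromagnetic communities can undergo infinitely many first-order transitions.
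\end{abstract}

\maketitle

\section{Introduction}
Once a network has been divided into communities, it is natural to describe its collective behavior by one variable per community. For Ising models on small-world networks such a description was given by Ostilli and Mendes \cite{OM,LONG}. The $n$ magnetizations obey $n$ coupled equations, in which the internal graph of a community enters only through its equation of state. These authors read the equations as those of $n$ microscopic spins. They observed that with negative short-cuts the number of metastable states may be exponential in $n$, and they expected many first-order transitions for $n\gg1$. How many states and transitions are possible was left open.

Known results suggest that the analogy with $n$ spins gives roughly the right count. A single ferromagnetic community with positive short-cuts has at most two states in zero field, because its magnetization is concave in the field \cite{GHS}, and it has no transition in a non zero field \cite{LY}. For two Curie-Weiss groups Gallo and Contucci give the bound five \cite{GC}; see \cite{BJS} for recent work on two random-graph communities. For the same equations seen as a neural network, the standard constructions give $2^n$ stable states \cite{CLS}. Ferromagnets with many transitions are known, but they use general spins or interactions beyond Ising pairs \cite{EE,FS}. None of these works exploits the distinctive freedom of Ref.~\cite{OM}, namely that each community carries an arbitrary graph.

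We show that with this freedom the count is already infinite for $n=2$, with Ising spins, positive pair couplings and no field (Theorem \ref{T1}). The quantity that stays finite is the number of states separated by barriers of a given height $\eps$. For two such communities with bounded effective couplings, our construction gives order $\log^2(1/\eps)$ of them, and no choice of ferromagnetic graphs gives more (Theorem \ref{T2}). A variant with external fields has infinitely many equilibrium transitions (Theorem \ref{T3}). We also show that for large $n$ the value $2^n$ is exceeded even by positively coupled Curie-Weiss communities (Proposition \ref{P1}).

Several ingredients come from elsewhere. Rare large clusters make an equation of state singular at zero field \cite{Griffiths}, and Hinczewski found this effect in a modular network \cite{Hin}. Discrete scale invariance adds very small log-periodic corrections to power laws \cite{DIL,Sornette}. Our step is to let a second community cancel the leading terms, so that the correction alone shapes the landscape. For the upper bounds we combine the Lee-Yang theorem with counting by polynomial approximation, in the manner of Refs.~\cite{Yomdin,Coarse}.

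\section{The model and its metastable states}
There are $n$ communities of sizes $\alpha_lN$, with $\sum_l\alpha_l=1$. \textit{Throughout, the pure model has arbitrary non negative pair couplings inside each community and none between communities.} We absorb $\beta$ into the fields and define the pressure of the $l$-th pure community as
\be
P_l(u)=\frac{1}{\alpha_lN}\log\Big\langle\exp\Big(u\sum_{i\in l}\sigma_i\Big)\Big\rangle_0 ,
\ee
either at finite $N$ or as a pointwise limit. Its equation of state is $f_l=P_l'$. The ferro-like equations of Ref.~\cite{OM} are
\be\label{eqs}
m_l=f_l(H_l),\qquad H_l=\sum_kK_{lk}m_k+h_l .
\ee
Here $K_{lk}=c^{(l,k)}\int d\mu^{(l,k)}(J)\tanh(\beta J)$ is the effective coupling of short-cuts with connectivity $c^{(l,k)}$ and coupling distribution $\mu^{(l,k)}$. It satisfies $\alpha_lK_{lk}=\alpha_kK_{kl}$. The associated Landau free energy on $[-1,1]^n$ is
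\be\label{F}
F(m)=\sum_l\alpha_l\Big[I_l(m_l)-\frac12\sum_kK_{lk}m_lm_k-h_lm_l\Big],
\ee
where $I_l(x)=\sup_u[ux-P_l(u)]$. Since $|u|-\log2\leq P_l(u)\leq|u|$, each $I_l$ is finite and continuous on $[-1,1]$.

At infinite connectivity the short-cuts are mean-field couplings. The G\"artner-Ellis theorem \cite{DZ} then shows that, on the exponential scale, $e^{-NF(m)}$ bounds from above the unnormalized Gibbs weight of magnetizations near $m$. The bound is attained whenever each $m_l$ is the derivative of $P_l$ at a point of differentiability.

A \textit{metastable state} is a local minimum of $F$, global minima included. As $F$ is the sum of a convex and a smooth function, every such state solves Eqs.~(\ref{eqs}), where $H_l=0$ is understood to allow any $|m_l|\leq f_l(0^+)$. Two states $m,m'$ are \textit{$\eps$-separated} if on every continuous path between them $F$ reaches $\max\{F(m),F(m')\}+\eps$. We write $\mathcal N(\eps)$ for the largest number of pairwise $\eps$-separated states.

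A \textit{well of depth $\eps$} is a relatively open set $O$ containing a point $m$ such that $F\geq F(m)$ on $O$ and $F\geq F(m)+\eps$ on the relative boundary $\partial O$. The bottoms of disjoint wells of depth $\eps$ are $\eps$-separated states.

We need two classical facts on ferromagnets. First, $f_l$ is odd, and it is concave on $(0,\infty)$ \cite{GHS}. Second,
\be\label{LY}
f_l(u)=u\varphi_l(u),\qquad\varphi_l(u)=\int_{[0,\infty)}\frac{d\rho_l(t)}{u^2+t^2},\qquad\mathrm{Re}\,u>0,
\ee
for a non zero positive measure $\rho_l$. At finite $N$ this is the logarithmic derivative of the product over the imaginary Lee-Yang zeros \cite{LY}. For limits it follows from Vitali's theorem and the Herglotz representation, with no linear term because $f_l\leq1$ on the real axis. In particular $\varphi_l$ is strictly decreasing on $(0,\infty)$. For $|\arg u|\leq\pi/4$ we have $|u^2+t^2|\geq(|u|^2+t^2)/\sqrt2$, and hence
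\be\label{sector}
|f_l(u)|\leq\sqrt2,\qquad|P_l(u)|\leq\sqrt2\,|u|\qquad(|\arg u|\leq\pi/4).
\ee

\section{Equation of state of a community of cliques}
Fix a short-range coupling $j=\beta J_0>0$. In this section and the next, $C$ denotes positive constants that depend only on $j$. Given a frequency $\omega\geq6$, we put a fraction
\be
w_s=\frac{1+\cos(\omega\log s)}{4s^3},\qquad s=1,2,\ldots,
\ee
of the sites of a community into disjoint cliques of size $s$. For a community of $N_1$ sites this means $\lfloor w_sN_1/s\rfloor$ cliques. The remaining fraction $M=1-\sum_sw_s$ lies in $[0.39,0.5]$ and will be assigned later. Let $g_s(u)$ be the magnetization per spin of a clique of size $s$, and put $g=\sum_sw_sg_s$ and $\chi=g'(0)$. From $1\leq g_s'(0)\leq s$ we get $1/2\leq\chi<1$.

\begin{lemma}\label{L1}
Let $A=7\zeta(3)/(4\pi^2)$. There are an amplitude $B$, with $e^{-\pi\omega/2}/6\leq B<A$, and a phase $\theta(u)=\omega\log u+\theta_0$ such that, for $0<u\leq1/2$,
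\begin{eqnarray}
g(u)=\chi u-Au^2-Bu^2\cos\theta(u)+e(u),\label{g}\\
|e(u)|+u|e'(u)|\leq C\omega u^3\log(1/u).\label{err}
\end{eqnarray}
\end{lemma}

\pf In any real field, the probability that a clique is not fully aligned is at most
\[
\sum_{0<k<s}{s\choose k}e^{-2jk(s-k)}\leq2\left[(1+e^{-js})^s-1\right]=:\delta_s ,
\]
which decays exponentially in $s$. Conditioned on alignment, the magnetization per spin is $\tanh(su)$. Since $sg_s'''$ is the fourth cumulant of the total spin, the third derivative of $g_s(u)-\tanh(su)$ is at most $Cs^3\delta_s$ in modulus. So $\sum_sw_s[g_s(u)-\tanh(su)]$ is odd with bounded third derivative, and it contributes only to $\chi u$ and to $e(u)$.

It remains to study $S(u)=\sum_sw_s[su-\tanh(su)]$. We have $S'(u)=\sum_{s\geq1}G(s)$, where
\[
G(s)=[1+\cos(\omega\log s)]\frac{\tanh^2(su)}{4s^2}.
\]
For real $s>0$ we have $|G|\leq\min(u^2,s^{-2})$ and $|G'|\leq C\omega s^{-1}\min(u^2,s^{-2})$. The sum therefore differs from $\int_0^\infty G$ by at most $\int_0^1|G|+\int_1^\infty|G'|\leq C\omega u^2\log(1/u)$. Integrating in $u$ and substituting $t=su$, we find, up to an error obeying (\ref{err}),
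\[
S(u)=\frac{u^2}{4}\left[T(0)+\mathrm{Re}\,(T(\omega)u^{-i\omega})\right],\qquad T(\omega)=\int_0^\infty\frac{t-\tanh t}{t^{3-i\omega}}\,dt .
\]
With $a_k=(k+1/2)\pi$, the partial fraction expansion of $\tanh$ reads $t-\tanh t=\sum_{k\geq0}2t^3/[a_k^2(t^2+a_k^2)]$. Integrating term by term,
\[
T(\omega)=\frac{\pi}{\cosh(\pi\omega/2)}\sum_{k\geq0}a_k^{-3+i\omega}.
\]
Thus $T(0)=4A$. The term $k=0$ dominates, because $\sum_{k\geq1}(2k+1)^{-3}<0.06$. This gives the stated bounds on $B=|T(\omega)|/4$.\epf

The exponent 3 in $w_s$ is chosen to make the leading singular term an integer power of $u$. An ordinary analytic community can then cancel it.

\section{Metastable states of the meta-network}
Let the first community consist of the above cliques and of one giant clique containing all its remaining sites. Let the second have no short-range bonds. For $N\to\infty$,
\be
f_1(u)=M+g(u)\quad(u>0),\qquad f_2(v)=\tanh v .
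\ee

\begin{theorem}\label{T1}
For every $\omega\geq6$ there are sizes $\alpha_l$ and effective couplings $K_{lk}$, all in $[1/C,C]$, such that in zero field these two communities have the following properties.

(i) There are infinitely many metastable states that are attracting fixed points of Eqs.~(\ref{eqs}).

(ii) Given $0<\eps<1/C$, for a suitable $\omega=\omega(\eps)$ there are at least $C^{-1}\log^2(1/\eps)$ disjoint wells of depth $\eps$.
\end{theorem}

\pf \textit{Choice of the parameters.} Put $q=\tanh1$, and let $V(z)$ be the analytic solution of $\tanh V-qV=z$ with $V(0)=1$. Then
\[
V(z)=1-V_1z-V_2z^2+O(z^3),
\]
with $V_1=(q-1+q^2)^{-1}>1/q$ and $V_2=q(1-q^2)V_1^3>0$. Define
\be\label{tune}
r=\sqrt{A/(MV_2)},\qquad p=\chi+MrV_1,\qquad\alpha_1M=\alpha_2r,
\ee
\be
K=\frac{1}{pq-Mr}\left(\begin{array}{cc}q&M\\ r&p\end{array}\right).
\ee
Since $pq-Mr>\chi q\geq q/2$, all sizes and couplings lie in $[1/C,C]$. The balance condition $\alpha_1K_{12}=\alpha_2K_{21}$ holds.

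\textit{Reduction to one variable.} Write $Km=(u,-v)$, that is, $m_1=pu+Mv$ and $m_2=-ru-qv$. The inequality $I_l(m_l)\geq H_lm_l-P_l(H_l)$ gives $F(m)\geq\Phi(u,v)$, where
\be
\Phi=\alpha_1\Big[\frac{pu^2}{2}+Muv-P_1(u)\Big]+\alpha_2\Big[\frac{qv^2}{2}-\log\cosh v\Big].
\ee
Critical points of $\Phi$ with $u>0$ are solutions of Eqs.~(\ref{eqs}), and at these points $F=\Phi$. So every well of $\Phi$ in $u>0$ gives a well of $F$ of the same depth.

We have $\partial_v\Phi=\alpha_2(ru+qv-\tanh v)$, and $\partial_v^2\Phi>\alpha_2/4$ for $0.9\leq v\leq1.1$. Take $u>0$ below a constant, so that $V(ru)\in[0.95,1]$. The minimum of $\Phi$ over this range of $v$ is then $W(u)=\Phi(u,V(ru))$, and
\be\label{sides}
\Phi(u,0.9),\ \Phi(u,1.1)\geq W(u)+1/C .
\ee
By Lemma \ref{L1} and Eq.~(\ref{tune}), the constant, linear and non oscillating quadratic terms of $W'$ cancel:
\be\label{W}
W'(u)/\alpha_1=pu+MV(ru)-M-g(u)=Bu^2\cos\theta(u)+\tilde e(u),
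\ee
where $\tilde e$ obeys (\ref{err}). By the lower bound on $B$, there is a constant $C_1=C_1(j)$ such that for $0<u\leq u_*:=e^{-C_1\omega}$ the above applies and
\be\label{small}
|\tilde e|+u|\tilde e'|\leq Bu^2/4,\qquad u\leq\alpha_1B/(2\omega),\qquad u^4\leq1/C .
\ee

\textit{The wells.} For an integer $k$, let $U_k$ be the interval on which $\theta(u)+2\pi k$ runs over $[2\pi/3,7\pi/3]$, and let $u_k$ be its left end. These intervals are disjoint, and infinitely many lie in $(0,u_*]$. Consider one of those.

On the part of $U_k$ corresponding to $[2\pi/3,4\pi/3]$ we have $W'\leq-\alpha_1Bu_k^2/4$. On the part corresponding to $[5\pi/3,7\pi/3]$ we have $W'\geq\alpha_1Bu_k^2/4$. Each part has length at least $2u_k/\omega$. Hence, at both ends of $U_k$, $W$ exceeds its minimum over $U_k$ by at least $\alpha_1Bu_k^3/(2\omega)\geq u_k^4$. Together with (\ref{sides}), this shows that the interior of $U_k\times[0.9,1.1]$ is a well of depth $u_k^4$.

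At its bottom $W'=0$, so $|\cos\theta|\leq1/4$. Therefore
\[
W''/\alpha_1=Bu(2\cos\theta-\omega\sin\theta)+\tilde e'\neq0,
\]
and the Hessian of $\Phi$ is positive definite. In the variables $H_l$ this Hessian is $\mathrm{diag}(\alpha_l)(K^{-1}-\chi_0)$, with $\chi_0=\mathrm{diag}(f_l'(H_l))$ positive. So the eigenvalues of $\chi_0K$ lie in $(0,1)$, which proves (i).

For (ii) take $\omega=\log(1/\eps)/(8C_1)$, so that $u_*=\eps^{1/8}$. At least $\omega\log(1/\eps)/(16\pi)-2$ of the intervals $U_k$ lie in $[\eps^{1/4},\eps^{1/8}]$, and each gives a well of depth $\eps$.\epf

A perturbation of $F$ of uniform size $\delta<\eps/2$ turns a well of depth $\eps$ into a well of depth $\eps-2\delta$. This lets us pass to finite systems and to the random model itself.

\begin{corollary}\label{C1}
With positive couplings and zero field, the following can be achieved.

(i) For large $N$: two communities with $N$ spins in total whose finite-size free energy (\ref{F}) has $\mathcal N(N^{-1/3})\geq C^{-1}\log^2N$.

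(ii) For a large fixed short-cut connectivity $c$: a random model with two communities and at least $C^{-1}\log^2c$ disjoint open sets $O$ of magnetizations with the following property. With probability tending to one as $N\to\infty$, the Gibbs probability of a fixed neighborhood of $\partial O$ is at most $\exp(-Nc^{-1/3}/2)$ times that of $O$.
\end{corollary}

\pf (i) Rounding the numbers of cliques affects a fraction at most $\sum_s\min(w_s,s/N_1)=O(N^{-1/2})$ of the sites. Every pressure is within $\log2$ of $|u|$, and that of the giant clique is within $O(1/N)$. So $P_1$, and hence $I_1$, is uniformly within $O(N^{-1/2})$ of its limit, for all $\omega$. Rounding the sizes at fixed $\alpha_lK_{lk}$ changes $F$ by $O(1/N)$. Now use Theorem \ref{T1} with $\eps=2N^{-1/3}$.

(ii) Take $\eps=c^{-1/3}$. Join each pair of sites independently with probability $c/N$, with coupling $\beta J=K_{lk}/(c\alpha_k)$ between communities $l$ and $k$. For a fixed spin configuration, the mean short-cut energy is $N$ times the quadratic term of (\ref{F}), up to $O(1)$. This energy is a sum of independent terms bounded by $C/c$, with total variance at most $CN/c$. By Bernstein's inequality and a union bound, with probability tending to one it is within $CN/\sqrt c$ of its mean for all $2^N$ configurations. For large $c$ this error is below $N\eps/16$.

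Choose a closed neighborhood of $\partial O$ on which $F$ exceeds its value at the bottom by $3\eps/4$. Apply the G\"artner-Ellis upper bound there. Apply the lower bound at the bottom, which is allowed because $u>0$ there.\epf

For $n\geq2$ communities, take $\lfloor n/2\rfloor$ uncoupled pairs, each holding a fraction $2/n$ of the sites, and one community of free spins if $n$ is odd. A product of wells is a well. Theorem \ref{T1} with depth $n\eps$ therefore gives systems with
\be\label{lown}
\mathcal N(\eps)\geq\left[C^{-1}\log^2(1/(n\eps))\right]^{\lfloor n/2\rfloor},\qquad n\eps<1/C .
\ee

The count $2^n$ also fails, more mildly, when the communities have no internal graph.

\begin{proposition}\label{P1}
There is $\delta>0$ such that, for all large $n$, some system with $f_l=\tanh$, $K_{lk}\geq0$ and $h_l=0$ has at least $(2+\delta)^n$ strict local minima of $F$.
\end{proposition}

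\pf Take a center $0$, with magnetization $x$, and leaves $i=1,\ldots,k$. The non zero couplings are $K_{ii}=a$, $K_{i0}=2$ and $K_{0i}=e^{2a}/(16k)$, and the balance condition fixes the sizes. For large $a$ and $|z|\leq2$, the map $m\mapsto\tanh(am+z)$ is a contraction of $[1/2,1]$. Its fixed point $\mu(z)$ satisfies $e^{2a}[1-\mu(z)]\to2e^{-2z}$ uniformly as $a\to\infty$.

Fix signs $\xi_i=\pm1$ and minimize $F$ over the leaves in the region $\xi_im_i\geq1/2$. The unique minimizer is $m_i=\xi_i\mu(2\xi_ix)$, an interior point. The resulting analytic function of $x$ has derivative $\alpha_0[\tanh^{-1}x-H_0(x)]$, where
\[
H_0(x)=\frac{e^{2a}}{16k}\sum_i\xi_i\mu(2\xi_ix).
\]
Take first $a$ and then $k$ large. For all signs with $|\sum_i\xi_i|\leq k^{2/3}$, $H_0$ is uniformly as close as we wish to $\sinh(4x)/8$. The derivative then has signs $-,+,-,+,-,+$ at $x=-1,\,-0.9,\,-0.25,\,0.25,\,0.9,\,1$, which gives three strict minima. In total there are at least $(3-o(1))2^k>2^{k+1}$ minima. Fix one such star, take uncoupled copies, and make up the number $n$ with uncoupled bistable communities.\epf

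\section{Barriers of the meta-network}
We now show that no ferromagnetic pure graphs improve on the order of Theorem \ref{T1}(ii). In this section $C$ denotes absolute constants.

\begin{theorem}\label{T2}
Let $\kappa\geq1$ satisfy $\sum_k|K_{lk}|+|h_l|\leq\kappa$ for all $l$, and let $0<\eps\leq1/2$. For arbitrary ferromagnetic communities, finite or infinite:

(i) if $n=2$, $h_1=h_2=0$ and $K_{11},K_{22}\geq0$, then $\mathcal N(\eps)\leq C\log^2(\kappa/\eps)$;

(ii) for any $n$, and short-cuts and fields of any sign, $\mathcal N(\eps)\leq[C\log^2(\kappa/\eps)]^n$.
\end{theorem}

In both proofs we put $\eta=\eps/10$ and $\ell=\log(\kappa/\eta)$.

\medskip\noindent\textit{Proof of (i).} Write $a=K_{11}$, $b=K_{12}$, $b'=K_{21}$ and $d=K_{22}$. Suppose first that $b=0$. Since $\varphi_l$ is strictly decreasing, each $m_l$ either takes at most three values or, if $K_{ll}=0$, lies in an interval on which $F$ does not depend on it. Thus $\mathcal N(\eps)\leq9$. Otherwise, reversing $m_2$ if necessary, we may assume $b,b'>0$.

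\textit{Equal signs.} A non zero solution with $m_1,m_2\geq0$ has both components and both fields positive. It is unique by the usual scaling argument. Indeed, if $m,m'$ are two such solutions and $\lambda=\min_lm_l/m_l'<1$, then $m_l\geq f_l(\lambda H_l')>\lambda m_l'$ for both $l$, a contradiction. So at most three states have $m_1m_2\geq0$.

\textit{Opposite signs.} By symmetry it remains to count the states $m=(x,-y)$ with $x,y>0$. For these, $u=ax-by\geq0$ and $v=dy-b'x\geq0$, so $a,d>0$. If $u=0$, then $I_1$ vanishes on $[0,x]$, and lowering $x$ strictly lowers $F$. Hence $u>0$, likewise $v>0$, and $\Delta=ad-bb'>0$. Eqs.~(\ref{eqs}) become
\be\label{null}
d+b\,v/u=\Delta\varphi_1(u),\qquad a+b'u/v=\Delta\varphi_2(v).
\ee
The ratio $v/u$ therefore determines the state. As it increases, $u$ decreases and $v$ increases, so $x=f_1(u)$ does not increase and $y=f_2(v)$ does not decrease.

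\textit{Small fields.} At most two states of a separated family have $u<\eta$. Suppose there were three, and consider the rectangle in the $(x,y)$ plane spanned by the two extreme ones. It contains the third. On this rectangle both $ax-by$ and the slopes of $I_1$ lie in $[0,\eta]$. Fixing $x_0$ in its range, $F(x,-y)$ is therefore within $\eta$ of $G(y)=F(x_0,-y)$.

Unless the range of $y$ is a single point, $G'(y)=\alpha_2[f_2^{-1}(y)-dy+b'x_0]$, which is convex. In either case the range splits into at most two intervals, on each of which $G$ is monotone or first decreases and then increases. Two of the three states have $y$ in the same interval. Along the segment joining them, $F$ exceeds the larger end value by at most $2\eta<\eps$, a contradiction. In the same way, at most two states have $v<\eta$.

\textit{An analytic curve through the other states.} The remaining states, if any, have $\eta\leq u,v\leq\kappa$. Put $u=e^s$ and $v=e^{\tau+2s}$. Their values of $\tau$ lie in an interval $\mathcal T$ of length $3\ell$, and the first of Eqs.~(\ref{null}) reads
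\[
d+be^{s+\tau}=\Delta\varphi_1(e^s).
\]
The existence of one state gives $\Delta\varphi_1(0^+)>d$. By monotonicity, this equation then has exactly one real solution $s(\tau)$ for every real $\tau$. It satisfies
\be\label{ode}
\frac{ds}{d\tau}=-\frac{X}{X+Y},\qquad X=be^{s+\tau},\qquad Y=2\Delta\int\frac{d\rho_1(t)}{(e^s+t^2e^{-s})^2}.
\ee
For $|\mathrm{Im}\,s|,|\mathrm{Im}\,\tau|\leq\pi/8$, both $X$ and $Y$ have argument in $[-\pi/4,\pi/4]$, because $\rho_1$ is positive. So $X/(X+Y)$ is holomorphic there and has modulus at most one, \textit{whatever the graph and the couplings}.

By Picard iteration, $s(\tau)$ extends to the disc $|\tau-\tau_0|\leq1/4$ around any real $\tau_0$, with $|s'|\leq1$. On this disc $|\arg u|\leq1/4$ and $|\arg v|\leq3/4<\pi/4$. For $\tau_0\in\mathcal T$, the bound $|s'|\leq1$ also gives $|u|,|v|\leq e^{C\ell}$ on the disc.

Let $\Lambda(\tau)=F(f_1(u),-f_2(v))$. By the identity $I_l(f_l(u))=uf_l(u)-P_l(u)$ and (\ref{sector}), $\Lambda$ extends holomorphically to these discs and is bounded by $e^{C\ell}$. On $[\tau_0-1/8,\tau_0+1/8]$ it is thus within $\eta$ of a Taylor polynomial of degree $D\leq C\ell$. Between two consecutive separated states, $\Lambda$ rises $\eps$ above both, so the polynomial is non constant and has a critical point between them. The interval therefore holds at most $D$ separated states. Since $C\ell$ such intervals cover $\mathcal T$, the total is at most $C\ell^2$.\epf

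\noindent\textit{Proof of (ii).} Every state has $|m_l|\leq f_l(\kappa)$. We cover this range by at most $C\ell$ pieces. The central piece is $|m_l|\leq f_l(\eta)$. We parametrize it linearly, and on it $0\leq I_l\leq\eta$. The other pieces are parametrized as $m_l=\pm f_l(u)$ with $|u-u_0|\leq u_0/4$, where $u_0$ runs over a geometric sequence in $[\eta,\kappa]$.

By (\ref{sector}) on the disc $|u-u_0|\leq u_0/2$, on each outer piece both $f_l$ and $uf_l-P_l$ are within $\eta/(3\kappa)$ of polynomials of degree at most $C\ell$. The states are thus covered by $(C\ell)^n$ cells. Each cell is the continuous image of a cube on which $F$ is within $2\eta$ of a polynomial $Q$ of degree at most $D=C\ell$.

By Sard's theorem we may add to $Q$ a linear term, smaller than $\eta$, so that its critical points on every face of the cube are non degenerate. By B\'ezout's theorem, $Q$ then has at most $\sum_k{n\choose k}2^{n-k}(D-1)^k=(D+1)^n$ local minima on the cube. Every point $z$ of the cube is joined to one of them by a path in $\{Q<Q(z)+\eta\}$. If the preimages of two states lead to the same minimum, these states are joined by a path on which $F$ rises at most $7\eta<\eps$ above the higher one. Each cell therefore holds at most $(D+1)^n$ separated states.\epf

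For two communities as in (i), with $N$ spins and bounded $K$, there are therefore $O(\log^2N)$ states separated by a total barrier $N\eps\geq1$. Corollary \ref{C1} attains this order with total barriers $N^{2/3}$.

\section{Abrupt jumps of the meta-network}
With external fields, the same oscillation can be made to govern the global minimum.

\begin{theorem}\label{T3}
For every $\beta J_0>0$ there are two ferromagnetic communities with all $K_{lk}\geq0$, and fields $h_1^*>0$ and $h_2<0$, such that at infinite connectivity the equilibrium magnetization jumps at infinitely many values of $h_1$. These values accumulate at $h_1^*$.
\end{theorem}

\pf Take $\omega=6$ and replace the giant clique by isolated sites. Then $f_1=g+M\tanh$ and $f_2=\tanh$. Both pressures are differentiable, so $\min F$ is the exact free energy, up to an additive constant.

Put $\chi_1=\chi+M$, $A_1=A/\chi_1^3$, $B_1=B/\chi_1^3$ and $\Psi(x)=I_1(x)-x^2/(2\chi_1)$. Inverting Eq.~(\ref{g}) gives, for $x\to0^+$,
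\be\label{Psi}
\Psi'(x)=x^2[A_1+B_1\cos\theta(x/\chi_1)]+o(x^2).
\ee
The integral from $0$ of $x^2\cos\theta(x/\chi_1)$ has modulus at most $x^3/\sqrt{9+\omega^2}$, and $\sqrt{45}>6$. Hence there is $x_0>0$ such that
\be\label{Psilow}
\Psi(x)>(A_1-B_1/2)\,x^3/3\qquad(0<x\leq x_0).
\ee
Moreover $\Psi'(x)/x=1/\varphi_1(f_1^{-1}(x))-1/\chi_1$ is positive and increasing on $(0,1)$. So $\Psi(x)/x^2$ is positive and increasing in $|x|$.

Let $\tanh v_0=1/\sqrt3$, and let $R(z)$ be $\log\cosh(z-v_0)$ minus its Taylor polynomial of degree two at $z=0$. The third derivative of $R$ is positive for $z<v_0$. It takes its maximum, $2\gamma:=4/(3\sqrt3)$, at $z=0$. Also $R''\leq1$. Thus
\be\label{R}
R(z)\leq0\quad(z\leq0),\qquad R(z)\leq\min\{\gamma z^3/3,\,z^2/2\}\quad(z\geq0).
\ee
For a large number $b$, choose the size ratio $\nu=\alpha_2/\alpha_1=(A_1-B_1/2)/(\gamma b^3)$ and
\begin{eqnarray*}
K_{11}=1/\chi_1-2\nu b^2/3>0,\qquad K_{12}=\nu b,\qquad K_{21}=b,\qquad K_{22}=0,\\
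h_2=-v_0,\qquad h_1=h_1^*+\lambda,\qquad h_1^*=\nu b/\sqrt3 .
\end{eqnarray*}
Minimizing over $m_2$ at fixed $m_1=x$ produces the term $-\alpha_2\log\cosh(bx-v_0)$. Up to a constant we obtain
\[
\min_{m_2}F/\alpha_1=G(x)-\lambda x,\qquad G(x)=\Psi(x)-\nu R(bx).
\]
We have $G(0)=G'(0)=0$, and $G(x)>0$ for all $x\neq0$. For $x\leq x_0$ this follows from (\ref{Psilow}), (\ref{R}) and $\Psi>0$. For $x\geq x_0$ it holds once $\nu b^2/2<\Psi(x_0)/x_0^2$, which is true for large $b$. On the other hand, Eq.~(\ref{Psi}) gives
\[
G'(x)=B_1x^2[1/2+\cos\theta(x/\chi_1)]+o(x^2),
\]
so $G'(z_k)<0$ along a sequence $z_k\downarrow0$.

For $\lambda>0$ the minimizers of $G(x)-\lambda x$ are positive and non decreasing in $\lambda$, and they tend to $0$ as $\lambda\to0$. None equals $z_k$, since $G'=\lambda$ at an interior minimizer. Let $\lambda_k$ be the supremum of the values of $\lambda$ for which some minimizer is below $z_k$. Then $\lambda_k>0$ and $\lambda_k\to0$. For large $k$, compactness shows that at $\lambda_k$ there are minimizers on both sides of $z_k$. Each such $\lambda_k$ is a first-order transition.\epf

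\section{Conclusions}
A community enters the equations of Ref.~\cite{OM} through one variable, but it cannot be counted as one spin. Even when every interaction is a ferromagnetic pair coupling, the number of communities bounds neither the number of metastable states nor the number of first-order transitions. What limits the landscape is the analyticity supplied by the Lee-Yang theorem. For two communities in zero field with bounded positive effective couplings, the highest barrier that can separate $k$ states is $\exp[-\Theta(\sqrt k)]$ per spin. This is also the order of the error in Newman's rational approximation of $|x|$ \cite{Newman}.

Our two-community examples use tuned parameters and cliques of unbounded size. We count macroscopic states only, and at finite connectivity we obtain finitely many of them in the random model. For general $n$, a gap remains between the exponent $2\lfloor n/2\rfloor$ of Eq.~(\ref{lown}) and the exponent $2n$ of Theorem \ref{T2}(ii).

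\begin{thebibliography}{19}

\bibitem{OM} M. Ostilli and J. F. F. Mendes, \textit{Small-world of communities: communication and correlation of the meta-network}, arXiv:0812.0608.

\bibitem{LONG} M. Ostilli and J. F. F. Mendes, Phys. Rev. E \textbf{80}, 011142 (2009).

\bibitem{GHS} R. B. Griffiths, C. A. Hurst and S. Sherman, J. Math. Phys. \textbf{11}, 790 (1970).

\bibitem{LY} T. D. Lee and C. N. Yang, Phys. Rev. \textbf{87}, 410 (1952).

\bibitem{GC} I. Gallo and P. Contucci, Math. Phys. Electron. J. \textbf{14}, paper 1 (2008).

\bibitem{BJS} A. Bianchi, V. Jacquier and M. Sfragara, arXiv:2604.20631.

\bibitem{CLS} C.-Y. Cheng, K.-H. Lin and C.-W. Shih, SIAM J. Appl. Math. \textbf{66}, 1301 (2006).

\bibitem{EE} T. Eisele and R. S. Ellis, J. Stat. Phys. \textbf{52}, 161 (1988).

\bibitem{FS} R. Fern\'andez and J. Slawny, Commun. Math. Phys. \textbf{121}, 91 (1989).

\bibitem{Griffiths} R. B. Griffiths, Phys. Rev. Lett. \textbf{23}, 17 (1969).

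\bibitem{Hin} M. Hinczewski, Phys. Rev. E \textbf{75}, 061104 (2007).

\bibitem{DIL} B. Derrida, C. Itzykson and J. M. Luck, Commun. Math. Phys. \textbf{94}, 115 (1984).

\bibitem{Sornette} D. Sornette, Phys. Rep. \textbf{297}, 239 (1998).

\bibitem{Yomdin} Y. Yomdin, Topology \textbf{24}, 145 (1985).

\bibitem{Coarse} L. Buhovsky, J. Payette, I. Polterovich, L. Polterovich, E. Shelukhin and V. Stojisavljevi\'c, \textit{Coarse nodal count and topological persistence}, arXiv:2206.06347.

\bibitem{DZ} A. Dembo and O. Zeitouni, \textit{Large Deviations Techniques and Applications}, 2nd ed. (New York: Springer) (1998), Theorem 2.3.6.

\bibitem{Newman} D. J. Newman, Michigan Math. J. \textbf{11}, 11 (1964).

\end{thebibliography}
\end{document}
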